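# A PTAS for Non-Preemptive Mixed-Criticality Scheduling with an Arbitrary Number of Criticality Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization for $n$ F-shaped jobs on one processor, without release times or deadlines. Precisely, job $j$ has a criticality $h(j)\le L$ and processing times $0<p(j,1)\le\dots\le p(j,h(j))$, and two jobs may not overlap at any level they share. The best approximation ratio we know of in the literature is $\lceil L/2\rceil(1+\epsilon)$. We show that the problem admits a deterministic polynomial-time approximation scheme (PTAS), even when $L$ is part of the input. The proof combines a two-dimensional form of linear grouping with a rounding procedure whose errors do not accumulate over the levels.

## 1 Introduction

In a safety-critical system, a job often has several estimates of its running time, one for each level of assurance [1]. Reserving the most pessimistic estimate for every job wastes the processor. In the *match-up* model of Hanzálek, Tunys and Šůcha [2], an overrunning job may instead cancel jobs of lower criticality. Precisely, if job $i$ starts before job $j$, then their start times must satisfy
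$$\sigma(j)-\sigma(i)\;\ge\;p\bigl(i,\min\{h(i),h(j)\}\bigr).$$
The objective is to minimize the makespan $\max_j\{\sigma(j)+p(j,h(j))\}$.

The problem is strongly NP-hard already for $L=2$ [2]. Novak, Šůcha and Hanzálek [3] gave an $L$-approximation. Hsieh, Kao, Liu and Wang [4] identified the case $L=2$ with scheduling under base and additional fees and gave a PTAS for it. Applying their scheme to pairs of consecutive levels yields the ratio $\lceil L/2\rceil(1+\epsilon)$. This raises the question of whether the ratio has to grow with $L$ at all.

**Further Related Works.** The fee problem of [4] is also known as extensible bin packing with unequal bin sizes. Under that name it has a PTAS by Epstein and Tassa [5] and an efficient PTAS by Levin [6]. Triangle scheduling is a special case of our problem with unbounded $L$, for which Dürr et al. [7] gave a $1.5$-approximation and a quasi-polynomial scheme. Related problems with jobs that are alive on intervals include dynamic storage allocation [8] and load balancing over time [9]. Unlike those jobs, an F-shaped job never disappears: it shrinks, and it keeps separating the free time on its two sides.

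**Our Results and Discussion.** We show that, for every fixed $\epsilon>0$, a $(1+\epsilon)$-approximate schedule can be computed deterministically in polynomial time, with $L$ part of the input (Theorem 6). This covers triangle scheduling as well. By strong NP-hardness, there is no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$. The degree of our polynomial grows very quickly with $1/\epsilon$, and we leave the existence of an efficient PTAS open.

There are two main obstacles. First, the same processor time can be reused at $\Theta(\log n)$ scales, so we cannot lose an $\epsilon$ fraction at every scale. For small jobs, we round a linear program with a loss of $O(1/i^2)$ at scale $2^{-i}$.

Second, there may be $\Omega(n)$ large jobs, and their arrangement determines which fragments of time are left for the small ones. We show that $O_\epsilon(\log n)$ guessed bits suffice to separate this arrangement into independent pieces, each with little influence. For this we extend linear grouping [10] to two dimensions (Lemma 7).

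Our linear program resembles Dyckhoff's model for cutting stock [11]. We also use the assignment rounding of [12], bit-by-bit rounding [13], and pessimistic estimators [14].

**Organization of this Paper.** Section 2 fixes the notation, and Section 3 describes schedules by forests. Section 4 presents the scheme and its three components, whose proofs are in Appendix A.

## 2 Problem Definition and Notations

Number the jobs $1,\dots,n$ in non-increasing order of criticality. We also call these indices *steps*; the words "earlier" and "later" refer to steps. The *profile* of job $j$ is the non-increasing function
$$p_j(t):=p\bigl(j,\min\{h(j),h(t)\}\bigr),$$
and its *size* is $p_j(j)$. A schedule is feasible exactly when $\sigma(j)-\sigma(i)\ge p_i(j)$ for all $i\ne j$ with $\sigma(i)\le\sigma(j)$.

**Slots and fees.** A *layout* of length $T$ consists of a feasible schedule of some jobs within $[0,T]$ and of disjoint subintervals of $[0,T]$, called *slots*. Each slot $[\alpha,\beta)$ has a *release* step $t$, and every scheduled job $i$ satisfies $\sigma(i)\ge\beta$ or $\sigma(i)+p_i(t)\le\alpha$. We write $(x,t)$ for a slot of length $x$ and release $t$. The following operations preserve these conditions.

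1. *Cut* a slot into two.
2. *Place* job $j$ at the left end of a slot of length $x\ge p_j(j)$ and release at most $j$. Replace the slot by *outputs* $(y_1,t_1),\dots,(y_r,t_r)$, arranged from right to left, where
$$j<t_1\le\dots\le t_r,\qquad p_j(t_\nu)+y_1+\dots+y_\nu\le x\quad\text{for all }\nu. \tag{1}$$
The input length $x$ and the outputs form a *plan* for $j$.
3. *Extend* a slot by $a$, shifting everything that starts at or after its right end. Alternatively, *buy* a slot $(a,1)$ at the end of the layout. Either increases $T$ by $a$, which we call the *fee*.

**Normalization.** Let $1/\epsilon$ be a sufficiently large power of two. A *constant* may depend on $\epsilon$, whereas $O(\cdot)$ without a subscript hides absolute factors only. We assume that $n$ is large in terms of $\epsilon$, since otherwise we can try all job orders.

The optimum lies between the largest size and $n$ times that size. We guess an upper bound on it that is accurate within a factor $1+\epsilon$, and scale this bound to $1$. Let $N\in[n/\epsilon,2n/\epsilon)$ be a power of two. We round all processing times up to powers of $1+\epsilon$, and then up to multiples of $1/N$. Lengths are multiples of $1/N$, except during the rounding in Section A.3.

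The *octave* of a length $x$ is the integer $i$ with $2^{-i-1}<x\le2^{-i}$. For $i\ge1$, a profile takes $O(i/\epsilon)$ values of octave at most $i$. We set $i_0:=1/\epsilon$ and $\delta:=2^{-i_0}$.

## 3 Nestings

We first extend the two-level correspondence of [4] to all levels. A *nesting* is a rooted forest of jobs in which children are later than their parents, together with *widths* $x_v$ such that
$$p_v(t)+\sum_{c\text{ child of }v,\ c\le t}x_c\;\le\;x_v\qquad\text{for all }v,t. \tag{2}$$
Its *cost* is the total width of the roots. The smallest widths satisfying (2) are multiples of $1/N$.

Trees with total width at most $x$ and roots no earlier than $t$ *fit* into a slot $(x,t)$: they can be scheduled there by cutting and placing. We use two further observations.

- **Repair.** A violation of (2) by $a$ at $v$ is removed by adding $a$ to the widths of $v$ and its ancestors.
- **Chaining.** Let $v_1<b_1\le v_2<b_2\le\dots\le v_r<b_r$ be steps, where each $v_\nu$ has size at most $y$. Suppose that $v_\nu$ has no child before $b_\nu$ and satisfies (2) with width $s_\nu$ for all $t\ge b_\nu$. Making each $v_{\nu+1}$ a child of $v_\nu$ gives a tree in which $v_\nu$ has width $y+s_\nu+\dots+s_r$.

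**Lemma 1.** *The rounded instance has a nesting of cost at most $1+2\epsilon$.*

*Proof.* Take an optimal schedule of the unrounded instance. Let the parent of $v$ be the nearest earlier job on its left, if there is one. Let $x_v$ be the distance from $\sigma(v)$ to the start of the nearest earlier job on its right, or to the makespan if there is none. Then $x_v\ge p_v(v)$.

The intervals $[\sigma(c),\sigma(c)+x_c)$ of the children $c\le t$ tile a suffix of the interval of $v$. The leftmost such child starts at least $p_v(c)\ge p_v(t)$ after $v$. Hence (2) holds, and the cost is at most $1$. For the rounded instance, multiply the widths by $1+\epsilon$ and repair $n$ violations of at most $1/N$ each. ∎

A nesting is *tight* if every job whose size has octave $\ell\ge i_0$ has a width of octave at least $\ell/4$. A plan is tight if its input length meets the same condition.

**Lemma 2.** *Every nesting can be made tight while increasing its cost by a factor of at most $1+\epsilon$.*

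*Proof.* Fix $\ell\ge i_0$, and put $y=2^{-\ell}$, $Z=2^{-2\ell/3}$ and $Y=2^{-\ell/3}$. We give every job of size octave $\ell$ a width of at most $Y$, while the cost and all widths grow by a factor of at most $1+O(2^{-\ell/3})$. The product of these factors over $\ell\ge i_0$ is at most $1+\epsilon$, so this suffices.

While a job $v$ of size octave $\ell$ has an earliest child $c$ with $x_v-x_c\ge p_v(v)$, subtract $x_c$ from $x_v$ and hand $c$ to the parent of $v$, or make $c$ a root. Give each childless job its size as width.

Now call a node *wide* if its width exceeds $Y$, and *loose* if in addition its size has octave $\ell$. A loose node $v$ has an earliest child $c(v)$ with $f_v:=x_v-x_{c(v)}<y$. None of its other children is wide.

Partition the wide nodes into downward paths, each ending at a node without wide children. On each path, split the loose nodes into consecutive *bundles* with $\sum f_v\in[Z,2Z]$; the last bundle may be lighter. For a wide node $u$, let $\rho(u)$ be the sum of $f_v$ over the loose nodes $v$ on its path, at or below $u$, whose bundle begins strictly above $u$. Add $2Z-\rho(u)\ge0$ to $x_u$.

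Replace every loose node $v$ by a placeholder with zero profile and child $c(v)$. Chain the jobs of each bundle, keeping their other children, and attach the chain to the bundle's first placeholder. The chain has width $y+\sum f_v\le Y$.

Condition (2) is now violated by at most $y$ at the first placeholder of each bundle, and by at most $2Z$ above the top of each path. The subtree of a wide node $u$ meets at most $x_u/Y$ paths, and its loose nodes have $\sum f_v\le x_u$. Repairing therefore increases the width of $u$ by
$$O\bigl(x_u(Z/Y+y/Z+y/Y)\bigr)=O(2^{-\ell/3}x_u).$$
Finally, replace each placeholder by its children. ∎

## 4 An Approximation Scheme

We describe three components and then combine them.

**Blueprints.** The first component confines the large jobs to a few regions, which we call machines. A *machine* $q$ has a window $[a_q,b_q)$ of steps, a capacity $c_q$, and a budget $F_q$.

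An *assignment* of a job set $J$ gives each $j\in J$ a machine of capacity at least $p_j(j)$ and a length $s_j$, called its *stem*. Job $j$ is *active* on $[j,e_j)$, where $e_j$ is the first step after $j$ with $p_j(e_j)\le s_j$. On each machine, the active intervals must be disjoint and lie in the window, and the stems must sum to at most the budget. The stem of $j$ can *yield* any family of slots that satisfies (1) with $x=s_j$.

The *proxy* of $q$ is an artificial job with step $a_q$. Its profile is $c_q+F_q$ before $b_q$, and $F_q$ from then on. Whenever a proxy is placed at $\alpha$, we replace it by its assigned jobs, starting each at $\alpha$ plus the sum of the earlier stems on $q$. These jobs do not conflict with each other, and at every step they stay inside the proxy. So we still have a layout, to which we may add the slots yielded by the stems.

A *blueprint* consists of:

1. a set $J$ of *large* jobs;
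2. $O_\epsilon(1)$ machines with distinct $a_q\in J$, with $F_q\le\delta/2$, and with $\sum_qF_q\le3$;
3. a layout of length $1+O(\epsilon)$ for the *reduced instance*, in which the proxies replace $J$. The layout has $O_\epsilon(1)$ scheduled jobs and $O_\epsilon(1)$ slots, each of length at most $\delta$.

The unscheduled jobs of the reduced instance are *small*.

**Lemma 3** (Section A.1). *There are a constant $0<\xi\le\delta/2$ and a polynomial-time computable list of blueprints such that one of them has the following property. Some assignment of $J$ leaves $\xi$ of every budget unused, and the small jobs have a tight nesting whose trees fit into the slots of the blueprint and slots yielded by the stems.*

**Frames.** The second component makes the decisions about large jobs independent. A *frame* fixes compatible machines and stems for some jobs of $J$, and partitions the others into *pieces*. Each piece has an interval of steps and a *share* of each budget, subject to three conditions:

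- the intervals of the pieces are disjoint;
- the shares of one piece sum to at most $\epsilon^3/\log N$;
- on each machine, the shares and fixed stems sum to at most the budget.

An *option* for a piece assigns its jobs within its shares. Their active intervals must lie in the interval of the piece and avoid those of the fixed jobs on the same machine. Any choice of one option per piece gives an assignment, which is said to *follow* the frame.

**Lemma 4** (Section A.2). *Given a blueprint, one can compute in polynomial time a list of frames with the following property. For every assignment $P$ that leaves $\xi$ of every budget unused, there is an assignment $P'$ following a listed frame such that any trees that fit into slots yielded by $P$ also fit into slots yielded by $P'$ and one extra slot $(\delta,1)$.*

**The linear program.** For a blueprint and a frame, the program chooses:

- for each small job, a distribution over its tight plans with input length at most $\delta$;
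- for each fixed job, a distribution over the families of slots that its stem can yield;
- for each piece, a distribution over options together with yielded slots;
- for each step $t$ and lengths $0<y<x\le\delta$, an expected number of cuts at step $t$ with input length $x$ and outputs $(y,t)$ and $(x-y,t)$.

The slots of the blueprint and one slot $(\delta,1)$ are always present. The constraints require *balance*: for every $x$ and $t$, the expected number of slots of length $x$ released by step $t$ is at least the expected number used as inputs by step $t$.

Plans and yields are paths in an acyclic graph whose states are pairs (step, remaining length). For options, a state also records the current job and, for each machine, the used share and the end of the last active interval. These graphs have polynomial size. Representing distributions by unit flows, we can thus solve the program in polynomial time and obtain distributions with polynomial support.

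**Lemma 5** (Section A.3). *From a feasible solution of the linear program, one can compute a schedule of all jobs with makespan $1+O(\epsilon)$ in deterministic polynomial time.*

**Algorithm 1.**

1. For each guess of the optimum, normalize the instance.
2. For each blueprint from Lemma 3 and each of its frames from Lemma 4, solve the linear program.
3. Round every feasible program by Lemma 5 and undo the scaling.
4. Return the shortest schedule found.

### 4.1 Analysis of Algorithm 1

**Theorem 6.** *For every fixed $\epsilon>0$, there is a deterministic polynomial-time $(1+\epsilon)$-approximation algorithm for minimizing the makespan of F-shaped jobs on one processor, without release times or deadlines. The number of criticality levels is part of the input.*

*Proof.* Algorithm 1 solves and rounds $n^{O_\epsilon(1)}$ programs of polynomial size. All its schedules are feasible for the input, because processing times were rounded up.

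Consider the correct guess. By Lemmas 3 and 4, for some blueprint and frame, the small jobs have a tight nesting that fits into slots available to the program. Give each small job $v$ the plan with input length $x_v$ and an output $(x_c,c)$ for each child $c$. Cut the available slots into the widths of the roots. This is an integral feasible solution. By Lemma 5, the algorithm returns a makespan of at most $(1+O(\epsilon))\,\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. ∎

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 3

By Lemmas 1 and 2, there is a tight nesting of cost $1+O(\epsilon)\le2$. We separate its large and small jobs by a threshold that varies with the step.

**The threshold.** Let $m=C/\epsilon^3$ for a large absolute integer $C$, and let $\theta_r:=2^{-4^ri_0}$ for $0\le r\le m$. For $r\ge1$, *zone* $r$ is the range of widths $(\theta_r,\theta_{r-1}]$. By tightness, a job of size at most $\theta_r$ has width at most $\theta_{r-1}$.

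A node $v$ has at most one child whose width lies in the same octave as its own. We call this child its *heir* $v^+$. Put $\varphi:=\epsilon\theta_m$. Call $v$ *thin* if $x_v>\theta_m$, it has an heir, and $f_v:=x_v-x_{v^+}\le\varphi$. Telescoping over the nodes wider than $\varphi$ gives $\sum_{v\text{ thin}}f_v\le2$.

The nodes wider than $\theta_m$ form $O_\epsilon(1)$ maximal paths of heirs, since the tops of such paths in one octave have total width at most $2$. Hence only $O_\epsilon(1)$ of these nodes are not thin. We call those *special*.

A node $v>t$ is *pending* at step $t$ if it is a root or its parent is at most $t$. Let $U_r(t)\le2$ be the total width of the pending nodes wider than $\theta_r$. It is non-increasing in $t$ and non-decreasing in $r$. *Mark* zone $r$ at step $t$ if
$$\lfloor U_r(t)/\epsilon\rfloor>\lfloor U_{r-1}(t)/\epsilon\rfloor.$$
At most $2/\epsilon$ zones are marked at once, and the marked set changes $O(m/\epsilon)$ times. Thus only $O(m/\epsilon^3)$ pairs of zones are ever marked together. Moreover, the thin nodes of a zone have $\sum f_v\le\epsilon$, except in at most $2/\epsilon$ zones.

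For large $C$, there are therefore two zones that satisfy this last bound and are never marked together. Let $\theta(t):=\theta_r$, where $r$ is the first of the two that is unmarked at $t$. This function changes $O_\epsilon(1)$ times.

Call $v$ *ordinary* if it is thin and $x_v>\theta(v)$. Its other children are *early* or *late*, according to whether they precede or follow $v^+$. Let $s_v$ be $f_v$ minus the total width of the early children. With its late children alone, $v$ satisfies (2) with width $s_v$ for all $t\ge v^+$.

Let $J$ consist of the ordinary nodes $v$ of size greater than $\theta(v)$. Call the other ordinary nodes *strays*. Note that $J$ is determined by $\theta(\cdot)$ and the special nodes.

**Machines.** Along a path of heirs, being ordinary changes only at special nodes and at changes of $\theta$. Hence the ordinary nodes can be partitioned into at most $k=O_\epsilon(1)$ paths of heirs, each with $\sum f_v\le\varphi$. Let $\xi\le\varphi/k$ be a constant power of two.

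Consider such a path $v_1,\dots,v_r$. Let $c=v_r^+$, and let $S$ be the sum of $s_v$ over its jobs in $J$. If it contains such a job, create a machine whose window extends from the first of them to $c$, with capacity $x_{v_1}$ and budget $S+\xi$. Assign these jobs to it with stems $s_v$. The subtrees of their late children are tight and fit into slots yielded by the stems. Set these subtrees aside.

In the forest, replace the path by its proxy, with width $x_c+S$ and child $c$. If there is no proxy, replace the path by $c$. Hand the early children to the parent of the path, or make them roots. The replacing trees have total width at most $x_{v_1}$.

Condition (2) would now hold if the profile of the proxy were $x_c+S$ before $c$ and $S$ from then on. Since $x_{v_1}\le x_c+\varphi\le(1+\epsilon)x_c$, it holds for the true profiles after we scale by $1+\epsilon$ and repair a violation of $\xi$ per proxy.

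**Strays.** A stray $v$ with $\theta(v)=\theta_r$ lies in zone $r$ by tightness, and this zone is unmarked at step $v$. Every stray $u$ of that zone with $u\le v<u^+$ has a pending heir in the zone. So there are at most $\epsilon/\theta_r$ such strays.

The intervals $[u,u^+)$ of the strays in zone $r$ can thus be partitioned into at most $\epsilon/\theta_r$ families of disjoint intervals. Chain each family, keeping the late children. The new trees cost at most $2\epsilon$ for each of the two zones.

**The layout.** Apply Lemma 2 to the resulting forest. Every job in it, apart from proxies and special nodes, has size at most $\theta_1$ and hence width at most $\theta_0=\delta$. So only $k'=O_\epsilon(1)$ nodes are wider than $\delta$.

Let $\delta':=\min\{\delta,\epsilon/(k'+1)\}$. For each of these $k'$ nodes, divide its children of width at most $\delta$ into $O_\epsilon(1)$ consecutive groups, each a singleton or of total width at most $\delta'$. Do the same for the roots. Treating each group as one child, at the step of its first member, violates (2) by at most $\delta'$ per parent. Repair these violations and place the $k'$ nodes, keeping one slot per group.

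This gives the required blueprint. It is described by $O_\epsilon(1)$ numbers from ranges of polynomial size, and its validity can be checked. So we can list all valid candidates. ∎

### A.2 Proof of Lemma 4

We need a version of linear grouping in which the group boundaries may rise with the step.

**Lemma 7.** *Let items $j$, in a given order, have classes $y_j\in\{0,\dots,d\}$ and non-negative weights of total $W$. Let $1/\zeta$ be a positive integer. Call a non-decreasing map from the items to $\{0,\dots,d\}$ a* curve. *There are curves $C_1,\dots,C_{1/\zeta}$ such that, for every curve $S$, the items $j$ with $S(j)\le y_j$ for which no $C_\nu(j)$ lies in $[S(j),y_j]$ have total weight at most $2\zeta W$.*

*Proof.* Write $s_j$ for the weights, and let $\psi(x):=\max\{0,2-x/\zeta\}$. For a distribution $\pi$ over curves, let $\pi_j$ be the distribution of the value at $j$. Define
$$\Gamma(\pi,\pi'):=\mathbb E_{S\sim\pi'}\sum_{j:\,S(j)\le y_j}s_j\,\psi\bigl(\pi_j([S(j),y_j])\bigr).$$
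This function is continuous, convex in $\pi$, and linear in $\pi'$. Since $\psi$ is non-increasing,
$$\sum_{a\le y_j}\pi_j(a)\,\psi\bigl(\pi_j([a,y_j])\bigr)\le\int_0^\infty\psi=2\zeta.$$
Thus $\Gamma(\pi,\pi)\le2\zeta W$ for every $\pi$. By the minimax theorem, a single $\pi$ satisfies $\Gamma(\pi,\pi')\le2\zeta W$ for all $\pi'$.

Let $C_\nu(j):=\min\{a:\pi_j([0,a])\ge\nu\zeta\}$. These maps are curves. An interval that contains no $C_\nu(j)$ has $\pi_j$-mass below $\zeta$, and $\psi\ge1$ there. The claim follows by concentrating $\pi'$ on $S$. ∎

Fix $P$, with stems $s_j$ and $k$ machines. We give a polynomial-time procedure that builds a suitable frame from $O_\epsilon(\log n)$ bits of advice. Running it on all advice strings, and discarding invalid results, gives the list.

**Segments and signatures.** Let $\zeta$ be a power of two that is a sufficiently small multiple of $\xi$. The *class* of a length $s\le1$ is $\lfloor\log_{1+\zeta}(Ns)\rfloor\in\{0,\dots,d\}$, where $d=\Theta(\zeta^{-1}\log N)$. Apply Lemma 7 to $J$, with the stems as weights and their classes as $y_j$. Add the curve $C_0\equiv0$.

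Let $R$ be the least integer with $(1+\zeta)^{R-1}\ge1/\zeta$. At job $j$, divide the classes into intervals, called *bins*, whose left endpoints are the values $C_\nu(j)+a$ with $0\le a\le R$. There are at most $B:=(R+1)(1/\zeta+1)$ bins. Put $\mu:=\zeta^4/d$, and let $\eta$ be the largest power of two not exceeding $\zeta\mu/(kB)$.

Split $J$ greedily into $D=O(1/\mu)$ *segments* of consecutive jobs. On each segment all curves are constant, and each segment is a singleton or has total stem at most $\mu$. The *signature* of a segment records:

- its bins;
- for each bin, a *demand*: the total stem in that bin, rounded down to a multiple of $\eta$;
- for each machine, an *allowance*: the total stem on that machine, rounded up to a multiple of $\eta$, plus $2\eta$.

All allowances together sum to $O(1)$.

Under an arbitrary assignment, a non-empty run of consecutive jobs of $J$ *realizes* a signature if two conditions hold. Its stems respect the allowances. And each job can be given a *claim*, a length not exceeding its stem, so that the claims in each bin sum to at least the demand.

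The advice contains all signatures, but not the positions of the segments.

**The procedure.** To *raise* a job is to round its stem in $P$ up to a multiple of $\eta$. This can only shorten its active interval. Let $P^+$ denote $P$ with the raises made so far; "$P$-active" always refers to the original $P$. To *reveal* a job is to raise it and fix it as in $P^+$.

We maintain a set of *separators*, initially $\{0,n+1\}$. A *gap* is the set of jobs of $J$ strictly between two consecutive separators. We keep two invariants:

- no segment contains two separators;
- under $P^+$, every unfixed job is inactive from the next separator on.

A gap $I$ thus consists of whole segments and, on each side, at most one *remainder* of a segment. A remainder has total stem at most $\mu$ under $P$.

If the allowances of the whole segments in $I$ sum to at most $\mu/\zeta^2$, then the unfixed jobs of $I$ become a piece. Its interval lies between the two separators. Its shares are its stem totals under $P^+$, rounded up to multiples of $\eta$.

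Otherwise we compute an assignment $Q$ of $I$ with the following properties:

- it agrees with, and is compatible with, all fixed jobs;
- its unfixed jobs are inactive from the next separator on;
- $I$ splits into a prefix, runs that realize the signatures of the whole segments in order, and a suffix, where the prefix and the suffix each have total stem at most $2\mu$.

Among these, we minimize the last job $z$ of the last run. This is a dynamic program. Its state is the current job, the current run, the ends of $k$ active intervals, and $k+B$ running totals.

Let $t$ be the first job of the first whole segment of $I$. The advice tells us which of three cases holds.

**(a)** $z\ge t$. Make $z$ a separator and raise the jobs of $I$ that are $P$-active at $z$. Reveal $z$, and reveal each of these jobs $i$ with $p_i(z)>\eta$, skipping jobs already fixed. Process the two new gaps.

**(b)** $z<t$, and some unfixed job $i\le z$ of $I$ is $P$-active at $t$ with $p_i(t)>\eta$. Reveal $i$ and process $I$ again.

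**(c)** Otherwise, *replace* $I$. Fix all its jobs as in $Q$, with their stems multiplied by $1+2\zeta$ and rounded down to multiples of $1/N$.

A raised job is $P$-active at the separator in its own segment or at the first job of the next segment. So at most two jobs are raised per segment and machine. It follows that $P^+$ respects the allowances and gives each remainder a total stem of at most $2\mu$. Replacing another gap does not interfere with $I$, because of the second property of $Q$.

Hence $P^+$ is a candidate for $Q$, with the original stems as claims. In case (a), minimality therefore puts $z$ in a whole segment, which preserves the first invariant. The second is preserved because a raised stem is at least $\eta$.

**The advice is short.** We have $D,d,1/\eta=O_\epsilon(\log n)$. Encode the increments of the curves in unary. Encode demands, allowances, shares and revealed stems in unary with unit $\eta$. This takes $O_\epsilon(\log n)$ bits.

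Case (a) occurs at most $D$ times, and case (b) at most $kD$ times. So the cases and the machines of the revealed jobs also take $O_\epsilon(\log n)$ bits. The segments that receive the separators are specified by a subset of the segments and the shape of the binary recursion tree, which takes $O(D)$ bits.

It remains to identify a revealed job $i\ne z$. It is $P$-active at $z$ and has $p_i(z)>\eta$. We give in unary the number of jobs $j\in J$ with $i<j\le z$ and $p_j(z)>\eta$. At most $k$ of these are $P$-active at $z$, and all the others have $s_j>\eta$. There are at most $3/\eta$ jobs with $s_j>\eta$. Each is counted for at most $k$ jobs $i$, because $i$ is $P$-active at $j$. The total length is $O(k^2D+k/\eta)=O_\epsilon(\log n)$.

**The result is a frame.** The shares of a piece sum to at most $2\mu/\zeta^2\le\epsilon^3/\log N$. There are $O(\zeta^2/\mu)$ replaced gaps. On each machine, the shares and fixed stems therefore exceed the total stem of $P$ by
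$$O(\eta D)+O(\zeta^2/\mu)\cdot4\mu+O(\zeta)=O(\zeta)\le\xi.$$
Let $P'$ be given by (c) on the replaced gaps, and by $P^+$ elsewhere. Then $P'$ follows the frame.

**The trees still fit.** Outside the replaced gaps, no stem has decreased. For a job $j$ in a replaced gap, regard the trees in its old stem as one *item* of length $s_j$. It may go into any slot released by step $j$. The items of the remainders have total length $O(\zeta^2)$, and we send them to the extra slot.

Consider a replaced gap. All its claims belong to jobs $j\le z<t$, which lie in the left remainder. Since (b) does not apply, each such job satisfies one of the following:

- it was already fixed, so its claim is at most its stem in $P^+$;
- $p_j(t)\le s_j$;
- it is one of at most $k$ jobs that are $P$-active at $t$, and $p_j(t)\le\eta$.

Writing $\gamma_j$ for the claim, we obtain $\sum_j\min\{\gamma_j,p_j(t)\}\le3\mu$. Discard the claims with $p_j(t)>\zeta\gamma_j$. Over all replaced gaps, their total is $O(\zeta^2/\mu)\cdot3\mu/\zeta=O(\zeta)$. For each surviving claim, the enlarged stem yields a slot at step $t$ that holds items of total length up to $(1+\zeta)\gamma_j$.

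A *cell* is a whole segment of a replaced gap together with one of its bins. The surviving claims of a cell may fall short of the total length of its items. These shortfalls sum to $O(\zeta)+DB\eta=O(\zeta)$.

If the bin of a cell is a single class, put one item into each of its slots. The items left over have total length at most the shortfall plus a $\zeta$ fraction of the cell's items. Send them to the extra slot.

Call the items of the other cells *far*. For a far item $v$, let $C(v)$ be the largest value $C_\nu(v)$ not exceeding $y_v$. Every claim in the cell of $v$ has class at least $C(v)+R$. Say that a far item $u$ *may use* $v$ if $v\le u$ and $y_u\le C(v)$. In that case the slots of the cell of $v$ are released in time for $u$, and $s_u$ is at most $\zeta$ times each of their claims.

For a set $X$ of far items, consider the curve
$$S(j):=\min\bigl(\{y_u:u\in X,\ u\ge j\}\cup\{d\}\bigr).$$
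If no item of $X$ may use $v\in X$, then $C(v)<S(v)\le y_v$. By Lemma 7, such items $v$ have total length at most $6\zeta$. By the max-flow min-cut theorem, all but $6\zeta$ of the far length can therefore be assigned fractionally along permitted pairs, with each $v$ receiving at most $s_v$. Transfer this load to the surviving claims of the respective cells, without exceeding any claim. Send the remaining $O(\zeta)$ to the extra slot.

By [12], a fractional assignment can be made integral within its support so that each load grows by at most the length of one item assigned there. The slot of a claim $\gamma$ then receives at most $(1+\zeta)\gamma$. The extra slot receives at most $O(\zeta)+\delta/2\le\delta$. ∎

### A.3 Proof of Lemma 5

We start from the layout of the blueprint, buy the slot $(\delta,1)$, and place the small jobs with a total fee of $O(\epsilon)$. We first give a randomized procedure. It uses the following elementary bound.

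**Lemma 8.** *Let $X(t)$ be a sum of independent monotone processes on a finite ordered set, all in the same direction and with values in $[0,B]$. Suppose that $\mathbb EX(t)\le\Lambda$ for all $t$, where $B,\Lambda\ge1$. There is a fixed set $\mathcal T$ of $O(\Lambda^{1/3})$ points such that*
$$\max_t|X(t)-\mathbb EX(t)|\;\le\;2\Lambda^{2/3}+\Lambda^{-2/3}\sum_{t\in\mathcal T}\bigl(X(t)-\mathbb EX(t)\bigr)^2,$$
*and the right-hand side has expectation $O(B\Lambda^{2/3})$.*

*Proof.* Take the first and last point of every range on which $\lfloor\mathbb EX(t)/\Lambda^{2/3}\rfloor$ is constant. By monotonicity, the deviation within a range exceeds the larger deviation at its ends by at most $\Lambda^{2/3}$. Now use $|a|\le\Lambda^{2/3}+a^2\Lambda^{-2/3}$ and $\operatorname{Var}X(t)\le B\Lambda$. ∎

**Step 1: choosing the options.** Divide the lengths up to $\delta$ into $O(\epsilon^{-1}\log N)$ classes of ratio $1+\epsilon$. Let $n_e(t)$ be the expected number of slots of class $e$ that the pieces release by step $t$. For $\nu=1,\dots,1/\epsilon$, mark the first step at which $n_e(t)\ge\nu\epsilon\,n_e(n)$.

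Move the distributions of the pieces to a vertex of the polytope that preserves each $n_e$ at its marked steps. Every $n_e(t)$ decreases by at most $\epsilon n_e(n)$. Only $O(\epsilon^{-2}\log N)$ pieces remain fractional, and their slots have expected total length $O(\epsilon)$. Give each of these pieces any option in its support.

Extend every slot now yielded by a piece to the largest length of its class. In each class, buy enough slots of that length to cover the two losses above; a fraction of a slot is bought with the corresponding probability. Add cuts that recover the original lengths. This restores balance, for an expected fee of $O(\epsilon)$.

The assignment of $J$ is now determined. Each stem fixed by the frame is a *source*, which draws a family of slots. Each of the other initially supplied slots is a source on its own. The sources have expected total length $O(1)$.

**Step 2: simplifying the solution.** In every plan or yield of a job $j$, move each output to the earliest step permitted by (1). Merge outputs with equal release, and add cuts that undo the merging. Suppose that an output has release $t>j+1$ and precedes an output of octave $i$. Then $p_j$ drops at $t$ from a value of octave at most $i$. Hence there are now $O(i/\epsilon)=O(i^2)$ outputs of octave $i$.

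Split the cuts into copies, each performed with some probability at most one. The *units* are these copies, the small jobs, and the sources. Within step $t$, first release the outputs of jobs and sources, then perform the cuts in decreasing order of input length, and then place job $t$ if it is small. Balance holds at every moment of this order.

An *operation* is a plan or a cut, and its octave is that of its input length $x$. Its *heir* is its output of the same octave, if there is one. In that case its *loss* $f$ is $x$ minus the length of the heir, and it *runs* until the release $b$ of the heir. Otherwise $f:=x$, and $b$ is its starting moment. Every plan of $j$ satisfies $p_j(b)\le f$.

Multiply the balance constraint for length $x$ by $x$, and sum over all $x>y$. Each started operation contributes its input minus its released outputs, counting only lengths above $y$. These contributions are non-negative, and their expected sum is $O(1)$. Taking $y=2^{-i-1}$ and $y=2^{-i}$ gives, for each octave $i$,
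$$\begin{aligned}
&\mathbb E[\text{total loss of its operations}]=O(1),\\
&\mathbb E[\text{number of its operations running at a given moment}]=O(2^i),\\
&\mathbb E[\text{number of its slots that are not heirs}]=O(2^i).
\end{aligned}\tag{3}$$
In particular, there are polynomially many units.

**Step 3: tokens.** In octave $i$, put $K:=i^2$, $w:=2^{-i}/K$ and $g:=w/K$. Independently, every unit draws its operation or family, together with a uniform $u\in[0,1]$. Each length $x$ in the draw receives the *nominal length*
$$g\,\lceil x/g+Ku\rceil\in[x,\,x+2w],$$
computed with the parameters of its own octave. The octave and the nominal length form its *type*. There are $O(i^4)$ types in octave $i$. The distribution of the type depends only on $x$, so balance also holds for every type.

A *token* is a slot labelled with a type and at least as long as the nominal length. The difference is its *surplus*. We execute the operations in order. Each takes a released token of its input type, and buys one if none is available. Whatever the token has beyond $x$ goes to the heir. Every output, including those of sources, is extended to its nominal length if necessary and becomes a token.

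**Step 4: failed jobs.** With independent draws, too many tokens may be held at a few of the steps. We therefore give some jobs a different treatment.

Let $j$ have size octave $\ell$ and expected loss $\bar f_j$. By tightness, its plans have octaves in $[\ell/4,\ell]$. Let $t_j$ be the first step $t\ge j$ with $p_j(t)\le\ell^2\bar f_j$, and put $H_j:=[j,t_j)$. Call a plan *short* if $b<t_j$. A short plan has $f>\ell^2\bar f_j$, so one is drawn with probability at most $\ell^{-2}$. By (3), every step thus lies in $H_j$ for only $O(2^\ell)$ jobs $j$ of size octave at most $\ell$.

Introduce one *reserve type* per octave $\ell$, with tokens of length $2^{-\ell}$. Define a type $\kappa_j$ and a *tail* for $j$ as follows.

- If the drawn plan is short, $\kappa_j$ is the reserve type of octave $\ell$, and the tail is $[j,b)$.
- Otherwise, $\kappa_j$ is the input type, and the tail is $[t_j,b)$.

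Put $\pi_{j\kappa}:=\Pr[\kappa_j=\kappa]$. For a type $\kappa$ of octave $i$, put $\lambda:=2^{3i/4}$. The sum of $\pi_{j\kappa}$ over the jobs with $t\in H_j$ is $O(2^i)$, and it is $O(2^i/i^2)$ if $\kappa$ is a reserve type.

*Deferral.* Scan the jobs in non-increasing order of $|H_j|$. *Defer* $j$ if, for some $t\in H_j$ and some $\kappa$ with $\pi_{j\kappa}>0$,
$$\sum_{j'}\bigl(\mathbf 1[\kappa_{j'}=\kappa]-\pi_{j'\kappa}\bigr)>\lambda. \tag{4}$$
Here $j'$ ranges over the previously scanned, non-deferred jobs with $t\in H_{j'}$. At the end of the scan, every such sum is at most $\lambda+1$.

Let $\vartheta:=2^{-i/2}$. Whether $j'$ is deferred does not depend on its own draw, so
$$M:=\prod_{j'}\frac{(1+\vartheta)^{\mathbf 1[\kappa_{j'}=\kappa]}}{1+\vartheta\pi_{j'\kappa}}$$
is a martingale of mean one. With $\Pi:=\sum_{j'}\pi_{j'\kappa}=O(2^i)$, inequality (4) implies
$$\ln M\ge\vartheta\lambda-\vartheta^2(\Pi+\lambda)\ge2^{i/4}-O(1).$$
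A previously scanned interval that meets $H_j$ contains its first or last step. If its job $j'$ has $\pi_{j'\kappa}>0$, then the size octave of $j'$ is at most $4\ell$. So only $2^{4\ell}\ell^{O(1)}$ distinct sums are tested for $j$. Since $i\ge\ell/4$, Markov's inequality shows that $j$ is deferred with probability $O(2^{-\ell/48})$, whatever its own draw.

*Types for the deferred jobs.* We choose a new $\kappa_j$ in the support of $\pi_j$ for each deferred job. First round its probabilities to multiples of $1/N$, keeping their sum equal to one. Then eliminate their binary digits from the last to the first, as follows.

At a digit of value $2^{-a}$, each job has an even number of types with this digit set. Pair them up. For each pair of types, two-colour the corresponding intervals $H_j$ so that, at every step, the two colours differ in number by at most one. This can be done in polynomial time because interval matrices are totally unimodular. According to the colour, move probability $2^{-a}$ from one type of the pair to the other.

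By tightness, a type of octave $i$ shares jobs with only $i^{O(1)}$ other types. So at every step $t$, the number of deferred jobs with $t\in H_j$ that receive $\kappa$ is at most their sum of $\pi_{j\kappa}$ plus $i^{O(1)}$.

*Rejection.* Let $j$ have input type $\kappa$ and tail $I$. Let $X(t)$ count the other jobs of input type $\kappa$ whose tails contain $t$ and have length at least $|I|$. *Reject* $j$ if $X(t)>\mathbb EX(t)+\lambda$ for some $t\in I$, where the expectation is over the other jobs.

On $I$, the tails containing the first step of $I$ contribute a non-increasing process. The other tails that meet $I$ contain its last step and contribute a non-decreasing process. By (3) and Lemma 8, the probability of rejection is $O(2^{2i/3}/\lambda)=O(2^{-\ell/48})$, whatever the draw of $j$.

At a step $t$, consider a shortest non-rejected tail of input type $\kappa$ that contains $t$. Its test shows that the number of such tails is at most $\lambda+1$ above the expected number of all tails of input type $\kappa$ containing $t$.

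*Execution.* A job *fails* if it is deferred or rejected. A failed job takes a token of type $\kappa_j$, buying one if necessary. It extends the token by $p_j(t_j)$, is placed in it, and returns a token of the original type and length at step $t_j$. If $t_j=j$, it simply buys a slot for itself. It also buys all the tokens its drawn plan would have produced, except an heir of the input type.

**Step 5: the expected fee.** There are three contributions.

*Failures.* An heir changes type with probability at most $f/g$. Averaged over the draw of $j$, the fee charged in case of failure is therefore $O(\ell^4\bar f_j)$. By (3), the jobs of size octave $\ell$ have $\sum\bar f_j=O(\ell)$. The expected total is
$$\sum_{\ell\ge i_0}O(\ell^52^{-\ell/48})=O(\epsilon).$$

*Missing tokens.* Fix a non-reserve type $\kappa$ of octave $i$. For a moment $\tau$, define three counts from the draws, ignoring failures:

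- $A^+(\tau)$ counts the released outputs of type $\kappa$, other than heirs of inputs of type $\kappa$;
- $A^-(\tau)$ counts the finished operations of input type $\kappa$ that have no heir of type $\kappa$;
- $G(\tau)$ counts the running operations of input type $\kappa$.

Balance gives $\mathbb E[A^+(\tau)-A^-(\tau)-G(\tau)]\ge0$. By the three load bounds of Step 4, the number of tokens of type $\kappa$ actually held is always at most $\mathbb EG(\tau)+2\lambda+i^{O(1)}$. Failed jobs still supply their part of $A^+$, and they remove no token permanently. So the number of tokens of type $\kappa$ bought because none was available is at most
$$\max_\tau|A^+-\mathbb EA^+|+\max_\tau|A^--\mathbb EA^-|+2\lambda+i^{O(1)}.$$

By (3), we have $\mathbb EA^\pm=O(2^ii^4)$. By Step 2, each unit contributes $O(i^2)$ to these counts. Lemma 8 bounds the expectation of the displayed quantity by $2^{3i/4}i^{O(1)}$. For the reserve type, Step 4 gives the bound $O(2^i/i^2)+\lambda+i^{O(1)}$. Each token costs at most $2^{1-i}$, so the expected fee for all types of octave $i$ is $O(1/i^2)$.

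*Extensions.* Extending the outputs of octave $i$ that are not heirs costs $O(2^iw)=O(1/i^2)$ in expectation.

For heirs, condition on all drawn operations and input types. This determines the failures, and it leaves the variables $u$ independent. An operation changes the surplus of its token by $\Delta$, the drop in nominal length minus $f$.

Given its input type, the quantity $x/g+Ku$ is usually uniform on a full interval between consecutive integers. The exceptions are the two extreme types, which have total probability at most $1/K$. For these we first pay the fee $f$, so that the surplus cannot decrease. This costs $O(1/K)$ in expectation, by (3).

In the remaining case, the drop in nominal length is an unbiased rounding of $f$ to an adjacent multiple of $g$. Thus $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\le fg$, independently of the history of the token. Give a token with surplus $e$ the potential
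$$\Phi(e):=\frac{\max\{w-e,0\}^2}{2w}.$$
The derivative of $\Phi$ is $(1/w)$-Lipschitz, and $\Phi(e)\ge\Phi(0)+|e|$ for $e<0$. If $e'$ is the surplus after the extension, then
$$\mathbb E\bigl[\text{extension fee}+\Phi(e')-\Phi(e)-f/(2K)\bigr]\le0. \tag{5}$$
A new token has potential at most $w/2$, which for a bought token is less than its price. Summing (5) and using (3), the extensions of heirs cost $O(1/i^2)$ in octave $i$, plus at most the fees already counted.

Since $\sum_{i\ge i_0}i^{-2}=O(\epsilon)$, the expected total fee is $O(\epsilon)$.

**Step 6: derandomization.** Each unit has polynomially many distinguishable outcomes, because only the resulting types depend on $u$.

In the estimates above, bound each deferral indicator by its Markov sum of multiples of the products $M$. Bound each rejection indicator and each maximum deviation by the expressions of Lemma 8. Add the remaining fees, the initial potentials, and the terms $f/(2K)$, all of which are linear in the outcome indicators. We obtain a function $\Psi$ of the draws with $\mathbb E\Psi=O(\epsilon)$. The total fee is at most $\Psi$ plus the sum of the bracketed terms in (5).

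The function $\Psi$ has polynomially many terms. Each is a polynomial of degree at most three in the outcome indicators, or a martingale $M$ times a function of one later draw. Its conditional expectations can therefore be computed in polynomial time, provided that we fix the jobs in the order of the deferral scan.

First fix all draws of sources, all operations and all input types, one unit at a time, without increasing the conditional expectation of $\Psi$. Then execute the operations. At each one, choose $u$ to minimize the conditional expectation of $\Psi$ plus the bracketed term of that operation, if it has one. By (5), the final fee is at most $\mathbb E\Psi=O(\epsilon)$.

All small jobs are now placed, and each proxy has been replaced by its large jobs. The layout has length $1+O(\epsilon)$. ∎
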